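# VARIABLE STEP SIZES AND MINIMAL LIFTING FOR MONOTONE INCLUSION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward–backward method converges even if its step sizes oscillate forever. We ask which splitting methods for a sum of $m\ge2$ maximal monotone mappings share this property. The methods considered evaluate each resolvent once per iteration and combine the results linearly, with coefficients depending on finitely many neighboring step sizes. For methods that encode each primal–dual solution by a single fixed point, we prove that the ratio of the primal to the dual speed must be independent of the step size. This excludes the Douglas–Rachford method and its standard multi-operator extensions, whatever linear correction accompanies a change of step. We then determine the least number of stored vectors that permits convergence for all step sequences in a given interval with sufficiently small increments. It is $m$ for $m=2,3$, but only $m-1$ for every $m\ge4$. An anchored form of the new method for $m\ge4$ converges strongly to a common solution of a monotone inclusion and a fixed point problem, when one exists.

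*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 65K10.

*Key words and phrases.* Maximal monotone mapping, resolvent splitting, variable step size, minimal lifting, strong convergence.

## 1. Introduction

Let $H$ be a real Hilbert space, $A:H\to H$ a $\kappa$-inverse strongly monotone mapping, $S:H\to H$ a nonexpansive mapping, and $B_1,\dots,B_m$ maximal monotone mappings on $H$. We are concerned with finding a point of
$$\Omega:=\mathrm{Fix}(S)\cap(A+B_1+\dots+B_m)^{-1}(0).\tag{1.1}$$
For $m=1$, Takahashi, Takahashi and Toyoda [14] introduced the iteration
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S[\alpha_nu+(1-\alpha_n)J_{r_nB_1}(x_n-r_nAx_n)],\tag{1.2}$$
where $J_B=(I+B)^{-1}$. They proved its strong convergence when $\Omega\neq\emptyset$ and

(i) $|r_{n+1}-r_n|\to0$;

(ii) $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$;

(iii) $0<a\le r_n\le b<2\kappa$, and $(\beta_n)$ stays in a compact subset of $(0,1)$.

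Wang [15] showed that (i) is superfluous. With one set-valued mapping, therefore, the step sizes need never settle down.

For $m\ge2$ the known results are quite different. The fixed points of the Douglas–Rachford method move with the step size. The variable step theorems for this method and for ADMM [7, 9], and for the relocated multi-operator methods of Atenas, Bauschke, Dao and Tam [2], assume that $(r_n)$ has bounded variation, which is much stronger than (i). These methods can be run with $m-1$ vectors stored between iterations. The number of stored vectors is called the *lifting*. Ryu [13] and Malitsky and Tam [11] proved that $m-1$ is its least value for constant steps when each resolvent is used once per iteration; see also [1, 5, 12, 16]. The projective method of Eckstein and Svaiter [6] accepts arbitrary steps in $[a,b]$, but it stores $m$ vectors.

Our aim is to find what obstructs a theorem like Wang's for $m\ge2$, and how much storage removes the obstruction. We work with the linear schemes of Definition 2.3, whose coefficients may depend in any way on finitely many past and future step sizes.

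In Section 3 we show that a scheme without redundant fixed points can converge under switching between two step sizes only if both give it the same ratio of primal to dual speed. In the customary methods this ratio is proportional to $r^2$, so they all fail. In Section 4 we show that the least lifting permitting convergence whenever $r_n\in[a,b]$ and $|r_{n+1}-r_n|\le\delta$, for some fixed $\delta>0$, is
$$m\quad\text{if } m=2,3,\qquad\qquad m-1\quad\text{if }m\ge4 .$$
The threshold has a geometric cause. At lifting $m-1$, a certain vector of $\mathbb R^m$ with zero sum must stay on a fixed ellipsoid, while the step sizes prescribe its first and last entries. This leaves room to move only if $m\ge4$.

## 2. Preliminary and notation

We fix $m\ge2$ and $0<a<b$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, let $\mathbf 1=\sum_ie_i$, and put
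$$\Sigma=\Big\{v\in\mathbb R^m:\sum_iv_i=0\Big\},\qquad \Sigma_H=\Big\{v\in H^m:\sum_iv_i=0\Big\}.$$
Matrices act on tuples of vectors in the usual way, and $c\xi=(c_1\xi,\dots,c_m\xi)$ for $c\in\mathbb R^m$, $\xi\in H$. The assumption on $A$ means that $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$.

We use three standard facts [4]. The sum $A+B_m$ is maximal monotone. The mapping $I-S$ is demiclosed. Finally, by Opial's lemma, a sequence converges weakly if its weak cluster points lie in a nonempty set and its distance to each point of that set converges.

**Lemma 2.1** ([3, 6]). *The set of all $(\xi,v)\in H\times\Sigma_H$ with $v_i\in B_i\xi$ for every $i$ is closed and convex. It contains $(\xi,v)$ whenever there are $y_{i,n}\in B_ix_{i,n}$ such that*
$$x_{i,n}\rightharpoonup\xi,\quad y_{i,n}\rightharpoonup v_i,\quad x_{i,n}-x_{1,n}\to0,\quad \sum_iy_{i,n}\to0 .$$

The next lemma belongs to classical perturbation theory [8].

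**Lemma 2.2.** *Let $T_\theta=T+\theta T'+O(\theta^2)$ be square matrices with $T^n\to E$. If $\theta\downarrow0$ and $n\theta\to t>0$, then $T_\theta^n\to\exp(tET'E)E$.*

*Proof.* Let $E_\theta=E+O(\theta)$ be the spectral projection of $T_\theta$ for its eigenvalues near $1$. The remaining spectrum stays in a disc of radius less than one, so $T_\theta^n(I-E_\theta)\to0$. Moreover,
$$E_\theta(T-I)E_\theta=(E_\theta-E)(T-I)(E_\theta-E)=O(\theta^2).$$
Hence $T_\theta^nE_\theta=(I+\theta ET'E+O(\theta^2))^nE_\theta$, and the claim follows. □

For the negative results it suffices to take $A=0$ and $S=I$.

**Definition 2.3.** A *scheme* with *lifting* $d$ and *window* $\ell\ge0$ generates states $z_n\in H^d$ and outputs $x_n=(x_{1,n},\dots,x_{m,n})$ by
$$x_{i,n}=J_{t_iB_i}\big((Pz_n+Lx_n)_i\big),\qquad z_{n+1}=Uz_n+Vx_n .\tag{2.1}$$
The numbers $t_i>0$ and the real matrices $P,L,U,V$ are arbitrary functions of $(r_{n-\ell},\dots,r_{n+\ell})\in[a,b]^{2\ell+1}$. The matrix $L$ is strictly lower triangular for some ordering of the indices, which may also depend on these step sizes. When they all equal $r$, we require $t_i=\omega_ir$ with fixed weights $\omega_i>0$.

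The scheme *converges for* $(r_n)$ if, for every $H$, all maximal monotone $B_i$ whose sum has a zero, and every $z_0$, the $m$ sequences $(x_{i,n})$ converge weakly to the same zero of the sum. It is *admissible* if it converges for every constant sequence and, for such sequences, $(z_n)$ converges weakly too.

For constant steps, (2.1) is a frugal resolvent splitting in the sense of [11, 13]. Consider an admissible scheme with constant step $r$. An *equilibrium* is a pair $(z,x)\in\mathbb R^d\times\mathbb R^m$ with $z=Uz+Vx$. Its dual vector is given by $v_i=((Pz+Lx)_i-x_i)/t_i$. The dimension count below goes back to [11, 13].

**Lemma 2.4.** *Every equilibrium has $x=\mathbf 1\xi$ for some $\xi\in\mathbb R$, and $v\in\Sigma$. The linear map $(z,x)\mapsto(\xi,v)$ is onto $\mathbb R\times\Sigma$. Moreover $d\ge m-1$, and this map is injective if $d=m-1$.*

*Proof.* Given an equilibrium, take $B_i(s)=v_i+s-x_i$ on $\mathbb R$. The iteration started at $z$ is stationary with output $x$. By admissibility all $x_i$ equal the zero of $\sum_iB_i$, whence $v\in\Sigma$.

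Conversely, given $(\xi,v)\in\mathbb R\times\Sigma$, take
$$B_i(s)=v_i+s-\xi\qquad(1\le i\le m).\tag{2.2}$$
The limit of the iteration is an equilibrium with image $(\xi,v)$.

The equilibria with $x=0$ form a subspace of $\mathbb R^d$ that is mapped onto $\Sigma$ and contains the kernel of the map. This proves the last assertions. □

We call an admissible scheme *reduced* if the map of Lemma 2.4 is injective for every $r$. We then write $Z_r(\xi,v)$ for the state of the equilibrium with image $(\xi,v)$.

We end this section by defining the speeds of a reduced scheme. Let $H=\mathbb R$, and let $B_k\equiv g_k$ be constant mappings. With constant step $r$ the iteration reads $z_{n+1}=Tz_n+h$, where $h$ is linear in $g$. By admissibility for $g=0$, the powers of $T$ converge to a projection $E$ onto $\mathrm{Fix}(T)=\mathbb RZ_r(1,0)$. Thus $z_{n+1}-z_n\to Eh$. This limit vanishes exactly when the iteration has a fixed point, which by Lemma 2.4 means $\sum_kg_k=0$. Consequently
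$$z_{n+1}-z_n\to Eh=-\tau(r)\Big(\sum_kg_k\Big)Z_r(1,0)\tag{2.3}$$
for a number $\tau(r)\ne0$, the *primal speed*.

Next fix $i\ne j$. Let $B_i,B_j$ be the normal cone mappings of the points $\xi_i,\xi_j\in\mathbb R$, and let the other $B_k$ vanish. The fixed space of the linear part is now $\mathbb RZ_r(0,e_i-e_j)$, and the iteration has a fixed point exactly when $\xi_i=\xi_j$. In the same way,
$$z_{n+1}-z_n\to\sigma_{ij}(r)(\xi_j-\xi_i)Z_r(0,e_i-e_j)\tag{2.4}$$
for a number $\sigma_{ij}(r)\neq0$, a *dual speed*. We put
$$\gamma_{ij}(r)=\tau(r)/\sigma_{ij}(r).$$

## 3. Divergence

When a long run of steps $r$ is followed by a long run of steps $r'$, the $2\ell$ iterations whose coefficients depend on both values are called the *switch* from $r$ to $r'$.

**Lemma 3.1.** *Let a reduced scheme converge for every sequence with values in $\{r,r'\}$. Let $H=\mathbb R$, $v\in\Sigma$ and $v_k\in B_k\xi$ for all $k$. Start at $Z_r(\xi,v)$, switch to $r'$, and keep this step. Then the $k$th resolvent always has input $\xi+t_kv_k$ and output $\xi$, and the states tend to $Z_{r'}(\xi,v)$.*

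*Proof.* First take the mappings (2.2). Suppose that some output differs from $\xi$. By continuity, the corresponding output stays a fixed distance from $\xi$ for all initial states near $Z_r(\xi,v)$. A sufficiently long run at $r$ brings any state into that neighborhood, because the scheme is reduced. Alternating long runs at $r$ and $r'$ therefore prevents the outputs from converging to the only zero $\xi$, a contradiction.

So all outputs equal $\xi$, the inputs are as stated, and the states tend to $Z_{r'}(\xi,v)$. The same trajectory satisfies (2.1) for any mappings with $v_k\in B_k\xi$. □

Fix $i\ne j$ and omit these indices from $\sigma$ and $\gamma$. In $H=\mathbb R^2$ let $B_i$ and $B_j$ be the normal cone mappings of the lines spanned by $(1,0)$ and $(\cos\theta,\sin\theta)$, and let the other $B_k$ vanish. Denote by $T_{r,\theta}$ the matrix of one iteration with constant step $r$.

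At $\theta=0$ the two coordinates decouple into the linear parts of the iterations used in (2.3) and (2.4). Thus $E_r=\lim_nT_{r,0}^n$ projects onto the plane of states
$$[\xi,\nu]_r:=\big(Z_r(\xi,0),\,Z_r(0,\nu(e_i-e_j))\big),\qquad\xi,\nu\in\mathbb R.$$

**Lemma 3.2.** *For a reduced scheme $\gamma(r)>0$. There are integers $n_r(\theta)\to\infty$ such that $T_{r,\theta}^{n_r(\theta)}\to R_rE_r$ as $\theta\downarrow0$, where, with a sign depending only on $r$,*
$$R_r[\xi,\nu]_r=\pm\big[-\gamma(r)^{1/2}\nu,\ \gamma(r)^{-1/2}\xi\big]_r .$$

*Proof.* Write $T_{r,\theta}=T_{r,0}+\theta T'+O(\theta^2)$. Only the $j$th resolvent depends on $\theta$, and it maps $(y^1,y^2)$ to
$$(y^1,0)+\theta(y^2,y^1)+O(\theta^2).$$
At the state $[\xi,\nu]_r$ its input is $(\xi,-t_j\nu)$. To first order its output is therefore perturbed by $\theta(-t_j\nu,\xi)$. In the first coordinate this is the effect of $g_j=\theta\nu$ in (2.3). In the second it is the effect of $\xi_j=\theta\xi$, $\xi_i=0$ in (2.4). Hence
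$$E_rT'[\xi,\nu]_r=[-\tau\nu,\sigma\xi]_r .$$
If $\tau\sigma<0$, Lemma 2.2 gives $T_{r,\theta}$ spectral radius greater than one for small $\theta$, contrary to admissibility. Thus $\tau\sigma>0$. It remains to apply Lemma 2.2 with $t=\pi/(2\sqrt{\tau\sigma})$. □

The iterates thus travel slowly along ellipses whose shape is set by $\gamma(r)$. We now change the shape at every quarter turn, as in the classical phenomenon of parametric resonance.

**Theorem 3.3.** *If a reduced scheme, of any lifting and window, converges for every sequence with values in $\{r,r'\}$, then $\gamma_{ij}(r)=\gamma_{ij}(r')$ for all $i\neq j$.*

*Proof.* Suppose, without loss of generality, that $q:=(\gamma(r')/\gamma(r))^{1/2}>1$. For the problem with two lines, let $\Phi_\theta$ and $\Psi_\theta$ be the matrices of the switches from $r$ to $r'$ and back. They are continuous in $\theta$. Lemma 3.1, applied in each coordinate, gives
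$$E_{r'}\Phi_0[\xi,\nu]_r=[\xi,\nu]_{r'},\qquad E_r\Psi_0[\xi,\nu]_{r'}=[\xi,\nu]_r .\tag{3.1}$$
Choose the periodic step sequence for which one period has the matrix
$$M_\theta=\Psi_\theta\,T_{r',\theta}^{n_{r'}(\theta)}\,\Phi_\theta\,T_{r,\theta}^{n_r(\theta)} .$$
By Lemma 3.2, $M_\theta\to M_0=\Psi_0R_{r'}E_{r'}\Phi_0R_rE_r$. By (3.1),
$$E_rM_0[\xi,\nu]_r=\pm[q\xi,q^{-1}\nu]_r .\tag{3.2}$$
Since $M_0=M_0E_r$, the matrix $M_0$ has a simple real eigenvalue of modulus $q$, with an eigenvector $z^0$ such that $E_rz^0=[1,0]_r$. For small $\theta$, the matrix $M_\theta$ therefore has a real eigenvalue of modulus greater than one, with an eigenvector $z^\theta\to z^0$.

For $\theta=0$ and constant step $r$, the outputs starting from $z^0$ tend to $(1,0)$. So $x_{1,k}\neq0$ for some fixed $k$. For small $\theta$ we have $k<n_r(\theta)$, and $x_{1,k}\ne0$ also for the periodic iteration started at $z^\theta$. Each period multiplies this output by the eigenvalue. The outputs are thus unbounded, a contradiction. □

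Call a scheme *homogeneous* if, for constant steps, $P,L,U,V$ do not depend on $r$. This is the customary way to introduce a step size: one fixed method is applied to $rB_1,\dots,rB_m$. The Douglas–Rachford method, its product space form, and the methods of [5, 11, 13] are homogeneous and reduced.

Following [2], call a reduced scheme *relocating* if each switch from $r$ to $r'$ maps $Z_r(\xi,v)$ to $Z_{r'}(\xi,v)$ whenever $v\in\Sigma$ and $v_k\in B_k\xi$ for all $k$.

**Corollary 3.4.** *Consider a homogeneous reduced scheme.*

(a) *For any $r\neq r'$, it fails to converge for some sequence with values in $\{r,r'\}$, on a convex minimization problem of dimension at most two.*

(b) *If it is relocating, there is a convergent sequence $(r_n)$, with $\sum_n|r_{n+1}-r_n|^p<\infty$ for every $p>1$, for which it has unbounded outputs on a feasibility problem with two closed subspaces of a Hilbert space.*

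*Proof.* Homogeneity gives $Z_r(\xi,v)=Z_a(\xi,rv/a)$. By (2.3) and (2.4),
$$\tau(r)=\frac ra\,\tau(a),\qquad\sigma(r)=\frac ar\,\sigma(a),\qquad\gamma(r)=\frac{r^2}{a^2}\,\gamma(a).$$
The proof of Theorem 3.3 uses only subdifferentials on $\mathbb R$ and $\mathbb R^2$, so (a) follows.

For (b), let the $k$th *excursion* consist of a run at $a$, a switch, a run at $a(1+1/k)$, and a switch back. We begin with $k$ so large that these values lie in $[a,b]$. Whatever the run lengths, the resulting sequence converges and has the stated summability.

We choose the lengths in stages. At stage $s$, finitely many excursions have been fixed. Append enough new ones that the product $\Pi$ of their factors $1+1/k$ exceeds $s$, and give their runs the lengths of Lemma 3.2 for a common angle $\theta$.

Start the planar iteration at $[1,0]_a$ and let $\theta\downarrow0$. In the limit the old excursions return this state unchanged, since the scheme is relocating. The new ones take it to $[\pm\Pi,0]_a$, as in (3.2). We may thus fix $\theta=\theta_s$ so that the next output has norm greater than $s$.

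Now take the orthogonal sum of the planar problems with angles $\theta_s$. The bounded linear maps $z_0\mapsto x_{1,n}$ have unbounded norms, and the uniform boundedness principle finishes the proof. □

We turn to schemes that need not be homogeneous but have lifting $m-1$. If admissible, they are reduced by Lemma 2.4. Fix a constant step $r$, number the mappings in the order of evaluation, and write the state as $z=Z_r(0,w)$ with $w\in\Sigma_H$. The equilibria with $\xi=0$ show that $U=I$ and $(Pz)_i=t_iw_i$. So (2.1) becomes
$$(w_n-Nx_n)_i\in B_ix_{i,n},\qquad w_{n+1}=w_n-Qx_n,\tag{3.3}$$
where $N$ is lower triangular with diagonal entries $1/t_i$.

By Lemma 2.4, $Q$ has kernel $\mathbb R\mathbf 1$ and range $\Sigma$. Also $c:=N\mathbf 1$ lies in $\Sigma$, and $Z_r(\xi,v)$ corresponds to $w=v+c\xi$. Related normal forms appear in [1, 12]. The next lemma requires no nonexpansiveness of the iteration.

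**Lemma 3.5.** *For an admissible scheme with lifting $m-1$, we have $c_1=1/t_1$ and $c_m=-1/t_m$. There is a quadratic form $\Gamma_r$ on $\Sigma$ such that*
$$\Gamma_r(c)=1,\qquad\Gamma_r(e_i-e_j)=\gamma_{ij}(r)\quad(i\neq j).$$

*Proof.* We first show that $N^{\top}\mathbf 1=-c$. Let $R>0$ and $M=N+\mathrm iRQ$, and regard $H=\mathbb C^m$ as a real Hilbert space.

Suppose that some $x\in H^m$ satisfies $\mathrm{Re}\langle(Mx)_k,x_k\rangle<0$ for every $k$. There are then complex linear monotone mappings with $B_kx_k=-(Mx)_k$, each a positive multiple of the identity plus a skew-Hermitian mapping. The state $w=-\mathrm iRQx$ has output $x$ in (3.3), and its successor is $(1+1/(\mathrm iR))w$. The outputs grow geometrically, contrary to admissibility.

It follows that the convex cone
$$\{(\mathrm{Re}(MX)_{kk})_{k\le m}:X\text{ Hermitian positive semidefinite}\}$$
misses the open negative orthant. By separation there is a nonnegative diagonal matrix $\Lambda_R$ of trace one with
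$$\Lambda_RN+N^\top\Lambda_R+\mathrm iR(\Lambda_RQ-Q^\top\Lambda_R)\succeq0 .$$
The real part of this matrix is positive semidefinite. Its diagonal is bounded independently of $R$, and hence so are all its entries. A cluster point $\Lambda$ of $\Lambda_R$ as $R\to\infty$ therefore satisfies
$$\Lambda Q=Q^\top\Lambda,\qquad\Lambda N+N^\top\Lambda\succeq0.$$
The first relation gives $Q^\top\Lambda\mathbf 1=0$, so $\Lambda=I/m$. Thus $N+N^\top\succeq0$. Since $\mathbf 1^\top N\mathbf 1=0$, we obtain $(N+N^\top)\mathbf 1=0$, as claimed. The values of $c_1$ and $c_m$ follow by triangularity.

Let $Q^{-1}$ be the inverse of $Q$ on $\Sigma$. In the situation of (2.3) with $\sum_kg_k=1$, we have $Qx_n\to\tau c$. Summing the equations $w_n-Nx_n=g$ gives $c^\top x_n=1$, so
$$\tau\,c^\top Q^{-1}c=1.$$
In the situation of (2.4) with $\xi_i-\xi_j=1$, we have $Qx_n\to\sigma_{ij}(e_i-e_j)$ and $(e_i-e_j)^\top x_n=1$, so
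$$\sigma_{ij}\,(e_i-e_j)^\top Q^{-1}(e_i-e_j)=1.$$
The form $\Gamma_r(v)=\tau\,v^\top Q^{-1}v$ has the required properties. □

We call an admissible scheme *tolerant* if, for some $\delta>0$, it converges for every sequence in $[a,b]$ with $|r_{n+1}-r_n|\le\delta$ for all $n$.

**Theorem 3.6.** *A tolerant scheme has lifting at least $m$ if $m\in\{2,3\}$, or if its window is $\ell=0$.*

*Proof.* Otherwise $d=m-1$ by Lemma 2.4. There are finitely many orders of evaluation, so two distinct constant steps $r,r'$ with $|r-r'|\le\delta$ use the same one. Number the mappings accordingly. The scheme converges for all sequences with values in $\{r,r'\}$.

A quadratic form on $\Sigma$ is determined by its values at the vectors $e_i-e_j$. Thus $\Gamma_r=\Gamma_{r'}$ by Theorem 3.3. If $m\le3$, a vector of $\Sigma$ is determined by its first and last entries, so Lemma 3.5 gives $c(r')=(r/r')c(r)$. Then
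$$1=\Gamma_{r'}(c(r'))=(r/r')^2\,\Gamma_r(c(r))=(r/r')^2,$$
a contradiction.

If $\ell=0$, apply Lemma 3.1 to $(\xi,v)=(1,-c(r))$, for which $Z_r(\xi,v)=0$. The first resolvent input is zero. It must also equal $1+\omega_1r'v_1=1-r'/r$, again a contradiction. □

## 4. Weak and strong convergence

We now construct a method for (1.1) with lifting $m-1$ when $m\ge4$. For constant steps it is a graph splitting of the kind studied in [5]. The new feature is that the vector $c$ moves on a fixed ellipsoid, and that each move is built into the iteration without creating an error term.

Let $m\ge4$ and $b<2\kappa$. Choose $\eta>0$ and $\varepsilon\in(0,1]$ such that
$$2\lambda_*:=\frac1{2\kappa}+2\eta<\frac1b,\qquad\frac1{b^2}-\frac{\varepsilon(m-2)}{a^2}\ge4\lambda_*^2 .$$
Let $\Delta$ be the symmetric matrix with
$$x^\top\Delta x=\varepsilon(x_2-x_3)^2+\sum_{k<m,\ k\ne2}(x_k-x_{k+1})^2 ,$$
and let $G$ be its Moore–Penrose inverse. On $\Sigma_H$ we use the inner product $\langle w,w'\rangle_G=\langle Gw,w'\rangle$. If $w=\sum_{k<m}(e_k-e_{k+1})z_k$, then
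$$\|w\|_G^2=\varepsilon^{-1}\|z_2\|^2+\sum_{k\ne2}\|z_k\|^2.$$

Put $\rho_n=1/r_n$, with $r_{-1}=r_0$, and define
$$\varphi_n=\big(b^{-2}-\varepsilon\rho_n^2-\varepsilon(m-3)\rho_{n-1}^2\big)^{1/2},$$
$$c_n=\rho_n(e_1-e_2)+\varphi_n(e_2-e_3)+\rho_{n-1}(e_3-e_m).$$
Then $2\lambda_*\le\varphi_n\le\rho_n$ and
$$c_n^\top Gc_n=\mu:=\frac1{\varepsilon b^2}\quad\text{for all }n.\tag{4.1}$$
Let $\lambda_n\in\mathbb R^m$ be the unique solution of
$$\Delta\lambda_n=c_n-c_{n+1},\qquad\lambda_{m,n}=\lambda_*,\tag{4.2}$$
and set $\Lambda_n=\mathrm{diag}(\lambda_n)$.

Define a lower triangular matrix $K_n$, with diagonal $\rho_n\lambda_n$, as follows. Among the entries $(i,j)$ with $1<j<i<m$, the entry $(3,2)$ is $-\lambda_*\varphi_n$, the entries $(k+1,k)$ with $3\le k\le m-2$ are $-\lambda_*\rho_n$, and the others vanish. The entries $(i,1)$ with $1<i<m$ are chosen so that row $i$ has sum $(\Lambda_nc_n)_i$. Then the entries $(m,j)$ with $j<m$ are chosen so that column $j$ has sum $-(\Lambda_nc_{n+1})_j$. Finally, put
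$$W_n=K_n+K_n^\top-\Lambda_n\Delta\Lambda_n .$$

**Lemma 4.1.** *We have $K_n\mathbf 1=\Lambda_nc_n$. There is $\delta>0$, depending only on the constants fixed above, such that $|r_{n\pm1}-r_n|\le\delta$ implies $\lambda_{i,n}\ge\lambda_*/2$ for all $i$ and*
$$x^\top W_nx\ge2\lambda_*^2(x_1-x_m)^2+\frac{\lambda_*^2}2\sum_{k<m}(x_k-x_{k+1})^2\qquad(x\in\mathbb R^m).\tag{4.3}$$

*Proof.* The last entry of $c_{n+1}$ is $-\rho_n$, so the column condition holds for $j=m$ as well. Thus $K_n^\top\mathbf 1=-\Lambda_nc_{n+1}$. The first entry of $c_n$ is $\rho_n$, so the row condition holds for $i=1$. By (4.1) and (4.2),
$$\lambda_n^\top(c_n+c_{n+1})=(c_n-c_{n+1})^\top G(c_n+c_{n+1})=0 .$$
Computing the sum of all entries by columns now gives the row condition for $i=m$. Hence $K_n\mathbf 1=\Lambda_nc_n$, and (4.2) yields $W_n\mathbf 1=0$.

Suppose that $r_{n-1}=r_n=r_{n+1}$, and omit the index $n$. Then $\Lambda=\lambda_*I$, and the definition of $K$ gives
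$$\begin{aligned}\lambda_*^{-1}x^\top(K+K^\top)x={}&(2\rho-\varphi)(x_1-x_2)^2+\varphi(x_2-x_3)^2+\rho\sum_{k=3}^{m-1}(x_k-x_{k+1})^2\\&+(\rho-\varphi)(x_3-x_m)^2+\varphi(x_1-x_m)^2 .\end{aligned}$$
Since $2\lambda_*\le\varphi\le\rho$ and $\varepsilon\le1$, inequality (4.3) holds with $\lambda_*^2$ in place of $\lambda_*^2/2$.

In general, $\lambda_n$ and $W_n$ are uniformly continuous functions of $(r_{n-1},r_n,r_{n+1})\in[a,b]^3$. As $W_n\mathbf 1=0$, it suffices to check (4.3) on $\Sigma$, where $\sum_k(x_k-x_{k+1})^2$ is positive definite. Both assertions therefore hold for small $\delta$. □

Given $u\in H$ and $w_0\in\Sigma_H$, put $N_n=\Lambda_n^{-1}K_n$ and compute
$$\begin{aligned}x_{i,n}&=J_{r_nB_i}\Big(r_n\Big[w_{i,n}-\sum_{j<i}(N_n)_{ij}x_{j,n}\Big]\Big)\qquad(i<m),\\x_{m,n}&=J_{r_nB_m}\Big(r_n\Big[w_{m,n}-\sum_{j<m}(N_n)_{mj}x_{j,n}-h_n\Big]\Big),\\w_{n+1}&=w_n-\Delta\Lambda_nx_n-\alpha_np_n,\end{aligned}\tag{4.4}$$
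where
$$p_n=w_n-c_nx_{1,n},\qquad q_n=\mu(x_{1,n}-u)-c_{n+1}^\top Gp_n,$$
$$h_n=Ax_{1,n}+\eta(x_{1,n}-Sx_{1,n})+\frac{\alpha_n}{\lambda_*}q_n .$$
Each resolvent, and each of $A$ and $S$, is evaluated once. Only $w_n\in\Sigma_H$, that is, $m-1$ vectors, is kept between iterations.

Equip $H\times\Sigma_H$ with the norm $\|(\xi,v)\|_*^2=\mu\|\xi\|^2+\|v\|_G^2$, and let
$$\mathcal Z=\{(\xi,v)\in\mathrm{Fix}(S)\times\Sigma_H:\ v_i\in B_i\xi\ (i<m),\ v_m\in(A+B_m)\xi\}.$$
This set is closed and convex by Lemma 2.1, and its first components form $\Omega$.

**Theorem 4.2.** *Let $m\ge4$, $\Omega\ne\emptyset$, and let $\delta$ be as in Lemma 4.1. Assume that*
$$0<a\le r_n\le b<2\kappa,\qquad|r_{n+1}-r_n|\le\delta\quad\text{for all }n.$$

(a) *If $\alpha_n\equiv0$, then $(x_{1,n},p_n)$ converges weakly to some $(\xi,v)\in\mathcal Z$, and $x_{i,n}\rightharpoonup\xi$ for every $i$.*

(b) *If $(\alpha_n)$ satisfies* (ii), *then $x_{i,n}\to\hat x\in\Omega$ for every $i$, where $(\hat x,\hat v)$ is the projection of $(u,0)$ onto $\mathcal Z$.*

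*Proof.* Fix $\zeta=(\xi,v)\in\mathcal Z$. Put $\bar u=(u,0)$, $\zeta_n=(x_{1,n},p_n)$, and
$$f_n=w_n-v-c_n\xi,\qquad s_n=\|f_n\|_G^2,\qquad X=x_n-\mathbf 1\xi,$$
$$D_n=\sum_{k<m}\|x_{k,n}-x_{k+1,n}\|^2+\|x_{1,n}-Sx_{1,n}\|^2 .$$
Below, $C$ and $\chi$ denote positive constants independent of $n$.

Since $\xi=J_{r_nB_1}(\xi+r_nv_1)$, we have $\|X_1\|\le b\|f_{1,n}\|$. Together with $f_n=p_n-v+c_nX_1$ and (4.1), this gives
$$\tfrac12s_n\le\|\zeta_n-\zeta\|_*^2\le Cs_n .\tag{4.5}$$
Let $y_n=w_n-N_nx_n-e_mh_n$. By (4.4), $y_{i,n}\in B_ix_{i,n}$. Hence the numbers
$$M_{i,n}=\langle y_{i,n}-v_i,X_i\rangle\quad(i<m),\qquad M_{m,n}=\langle y_{m,n}-v_m+A\xi,X_m\rangle$$
are nonnegative. We claim that
$$\begin{aligned}s_{n+1}\le{}&(1-\alpha_n)s_n-\chi D_n-\lambda_*\sum_iM_{i,n}\\&+2\alpha_n\langle\bar u-\zeta,\zeta_n-\zeta\rangle_*+C\alpha_n^2(1+s_n).\end{aligned}\tag{4.6}$$

By (4.2), $f_{n+1}=\tilde f-\alpha_np_n$, where $\tilde f=f_n-\Delta\Lambda_nX$. Since $N_n\mathbf 1=c_n$, we have $f_n=N_nX+y_n-v+e_mh_n$. Therefore
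$$\begin{aligned}\|\tilde f\|_G^2&=s_n-2\langle\Lambda_nf_n,X\rangle+\langle\Lambda_n\Delta\Lambda_nX,X\rangle\\&=s_n-\langle W_nX,X\rangle-2\sum_i\lambda_{i,n}M_{i,n}-2\lambda_*\langle h_n-A\xi,X_m\rangle .\end{aligned}$$
The assumptions on $A$ and $S$, with Young's inequality, give
$$2\langle Ax_{1,n}-A\xi,X_m\rangle\ge-\frac1{2\kappa}\|X_m-X_1\|^2,$$
$$2\langle x_{1,n}-Sx_{1,n},X_m\rangle\ge\tfrac12\|x_{1,n}-Sx_{1,n}\|^2-2\|X_m-X_1\|^2 .$$
By the choice of $\lambda_*$, the first term of (4.3) absorbs both multiples of $\|X_m-X_1\|^2$. We obtain
$$s_{n+1}\le s_n-2\chi D_n-\lambda_*\sum_iM_{i,n}-2\alpha_n\big(\langle q_n,X_m\rangle+\langle p_n,\tilde f\rangle_G\big)+\alpha_n^2\|p_n\|_G^2 .\tag{4.7}$$

The vectors $X_m-X_1$ and
$$\tilde f-(p_n-v+c_{n+1}X_1)=-\Delta\Lambda_n(X-\mathbf 1X_1)$$
have norm at most $C\sqrt{D_n}$. Also $\|p_n\|_G+\|q_n\|\le C(1+\sqrt{s_n})$ by (4.5). Up to an error of at most $C\sqrt{D_n}(1+\sqrt{s_n})$, the bracket in (4.7) thus equals
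$$\begin{aligned}\langle q_n,X_1\rangle+\langle p_n,p_n-v+c_{n+1}X_1\rangle_G&=\langle\zeta_n-\bar u,\zeta_n-\zeta\rangle_*\\&\ge\tfrac12s_n-\langle\bar u-\zeta,\zeta_n-\zeta\rangle_* .\end{aligned}$$
After multiplication by $2\alpha_n$, the error is at most $\chi D_n+C\alpha_n^2(1+s_n)$. This proves (4.6).

In both cases of the theorem, (4.5) and (4.6) imply $s_{n+1}\le(1-\alpha_n/2)s_n+C\alpha_n$ for large $n$. So $(s_n)$ and $(\zeta_n)$ are bounded.

Along any subsequence on which $D_n\to0$, we have $w_n-N_nx_n-p_n\to0$ and $h_n-Ax_{m,n}\to0$. Consequently
$$y_{i,n}-p_{i,n}\to0\quad(i<m),\qquad y_{m,n}+Ax_{m,n}-p_{m,n}\to0 .\tag{4.8}$$
By Lemma 2.1 for $B_1,\dots,B_{m-1},A+B_m$, and by demiclosedness of $I-S$, all weak cluster points of $(\zeta_n)$ along that subsequence lie in $\mathcal Z$.

CASE (a). By (4.6), $(s_n)$ converges, $D_n\to0$ and $M_{i,n}\to0$. In view of (4.8), $\langle p_{i,n}-v_i,x_{1,n}-\xi\rangle\to0$ for $i<m$. This also holds for $i=m$, because $p_n-v\in\Sigma_H$. By (4.1),
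$$s_n=\|\zeta_n-\zeta\|_*^2+2\sum_i(Gc_n)_i\langle p_{i,n}-v_i,x_{1,n}-\xi\rangle .$$
Hence $\|\zeta_n-\zeta\|_*$ converges for every $\zeta\in\mathcal Z$, even though $(c_n)$ need not converge. Opial's lemma and $D_n\to0$ prove (a).

CASE (b). We argue in the spirit of [10, 15]. Let $\zeta$ be the projection of $\bar u$ onto $\mathcal Z$, and let $t>0$. For all large $n$,
$$2\alpha_n\langle\bar u-\zeta,\zeta_n-\zeta\rangle_*-\chi D_n\le t\alpha_n .$$
Indeed, along a subsequence violating this inequality we would have $D_n\to0$ and $\langle\bar u-\zeta,\zeta_n-\zeta\rangle_*>t/2$. A weak cluster point would then lie in $\mathcal Z$ and violate the variational inequality for the projection.

It follows from (4.6) that $s_{n+1}\le(1-\alpha_n)s_n+2t\alpha_n$ for large $n$. Since $\sum_n\alpha_n=\infty$, we get $\limsup_ns_n\le2t$. As $t$ is arbitrary, $s_n\to0$. Now (4.5) gives $\zeta_n\to\zeta$, and (4.6) gives $D_n\to0$. This proves (b). □

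We can now determine the cost in storage of oscillating step sizes.

**Theorem 4.3.** *Let $m\ge2$ and $0<a<b$.*

(a) *The least lifting of a tolerant scheme is $m$ if $m\in\{2,3\}$, and $m-1$ if $m\ge4$.*

(b) *Among schemes with window $\ell=0$, it is $m$ for every $m$.*

*Lifting $m$ is attained with $\ell=0$ by an admissible scheme that converges for every sequence in $[a,b]$.*

*Proof.* The lower bounds are Lemma 2.4 and Theorem 3.6. For $m\ge4$, take $A=0$, $\kappa=b$, $S=I$ and $\alpha_n\equiv0$ in (4.4), and define the coefficients arbitrarily when an increment exceeds $\delta$. This is a scheme with lifting $m-1$ and window $1$. By Theorem 4.2(a) and the identity $w_n=p_n+c_nx_{1,n}$, it is admissible and tolerant.

For the last assertion we use the method of [6] with a fixed relaxation parameter $\vartheta=1/(b(1+m/a^2))$. Its state is $(\xi_n,v_n)\in H\times\Sigma_H$, and
$$x_{i,n}=J_{r_nB_i}(\xi_n+r_nv_{i,n}),\qquad y_{i,n}=v_{i,n}+(\xi_n-x_{i,n})/r_n,$$
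$$(\xi_{n+1},v_{n+1})=(\xi_n,v_n)-\vartheta F_n,\qquad F_n=\Big(\sum_iy_{i,n},\ x_n-\frac{\mathbf 1}m\sum_ix_{i,n}\Big).$$
Put $D_n=\sum_i\|x_{i,n}-\xi_n\|^2$. In the product norm, $\|F_n\|^2\le(1+m/a^2)D_n$. For every pair $(\xi,v)$ in the set of Lemma 2.1,
$$\langle F_n,(\xi_n-\xi,v_n-v)\rangle=\sum_i\langle y_{i,n}-v_i,x_{i,n}-\xi\rangle+\frac{D_n}{r_n}\ge\frac{D_n}b .$$
Each iteration thus decreases the squared distance to $(\xi,v)$ by at least $\vartheta D_n/b$. Hence $D_n\to0$, and Lemma 2.1 with Opial's lemma gives weak convergence of the states and outputs. □

**Remark 4.4.** Theorem 4.2 applies to every sequence in $[a,b]$ satisfying (i), once finitely many terms are discarded. It also applies to completely arbitrary sequences in a subinterval of length $\delta$. If the $B_i$ are subdifferentials, then $\mathcal Z$ is a product set by paramonotonicity [4], and the limit in part (b) is the projection of $u$ onto $\Omega$, as in [14, 15].

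**Remark 4.5.** Anchoring does not repair a homogeneous relocating scheme. For such a scheme (3.1) holds, so the proof of Theorem 3.3 gives geometrically growing outputs on two lines. Anchoring the state at $0$ with weights $\alpha_n\in[0,1)$, $\alpha_n\to0$, only multiplies these outputs by $\prod_{k<n}(1-\alpha_k)=e^{-o(n)}$.

**Remark 4.6.** The number $\delta$ of Lemma 4.1 may be small, and (4.4) requires each step size one iteration in advance. For $m\ge4$ and unrestricted jumps in a wide interval, Theorem 4.3 shows that the least lifting is $m-1$ or $m$, but we do not decide which. Methods whose coefficients depend on the iterates, on $n$, or on the entire history of the steps are outside Definition 2.3.

## References

[1] A. Åkerman, E. Chenchene, P. Giselsson and E. Naldi, *Splitting the forward-backward algorithm: a full characterization*, arXiv:2504.10999.

[2] F. Atenas, H. H. Bauschke, M. N. Dao and M. K. Tam, *Relocated fixed-point iterations with applications to variable stepsize resolvent splitting*, arXiv:2507.07428.

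[3] H. H. Bauschke, *A note on the paper by Eckstein and Svaiter on "General projective splitting methods for sums of maximal monotone operators"*, SIAM J. Control Optim. **48** (2009), 2513–2515.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[5] K. Bredies, E. Chenchene and E. Naldi, *Graph and distributed extensions of the Douglas–Rachford method*, SIAM J. Optim. **34** (2024), 1569–1594.

[6] J. Eckstein and B. F. Svaiter, *General projective splitting methods for sums of maximal monotone operators*, SIAM J. Control Optim. **48** (2009), 787–811.

[7] B. S. He, H. Yang and S. L. Wang, *Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities*, J. Optim. Theory Appl. **106** (2000), 337–356.

[8] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

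[9] D. A. Lorenz and Q. Tran-Dinh, *Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence*, Comput. Optim. Appl. **74** (2019), 67–92.

[10] P. E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

[11] Y. Malitsky and M. K. Tam, *Resolvent splitting for sums of monotone operators with minimal lifting*, Math. Program. **201** (2023), 231–262.

[12] M. Morin, S. Banert and P. Giselsson, *Frugal splitting operators: representation, minimal lifting, and convergence*, SIAM J. Optim. **34** (2024), 1595–1621.

[13] E. K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program. **182** (2020), 233–273.

[14] S. Takahashi, W. Takahashi and M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl. **147** (2010), 27–41.

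[15] F. Wang, *A note on iterative common solution to monotone inclusion and fixed point problems*, J. Nonlinear Convex Anal. **15** (2014), 573–579.

[16] F. Xue and H. Zhang, *A frugal primal-dual splitting with minimal lifting over arbitrary rooted trees*, arXiv:2607.18932.
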